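# Optimal Local Training for Assisted Learning with Checkpoint Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that cannot pool their data can still train a model by passing it back and forth. In the AssistDeep algorithm, each side trains on its own loss, and the checkpoint with the smallest global loss is kept. The protocol allows any standard local optimizer and unlimited computation, but its analysis covers only gradient descent. In this work, we ask which local optimizers work on strongly convex losses, and which one is best. For two full-batch parties, we characterize the optimizers that never stall. We show that none of them converges faster than order $1/R$ in $R$ rounds, unless a run lands exactly on the optimum, and we compute the leading constant for the standard ones. Gradient descent is uniquely optimal on isotropic quadratics: it asymptotically divides the unassisted learner's excess loss by $8R$, and every other smooth choice of direction does strictly worse on some instance. With minibatches or a third party, the only optimizers that work start along a common linear transformation of the gradient. In particular, minibatch Adam can fail however small its learning rate is.

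## 1 Introduction

A small clinic or a local bank often holds too little data to train a good model. Assisted learning (Chen et al., 2023) lets such a learner buy a few rounds of help from a provider without sharing data. The target is the *oracle* model, which minimizes the loss on the pooled data. Their algorithm, AssistDeep, replaces model averaging by selection: one side produces a training trajectory, and the other continues from the checkpoint with the smallest global loss.

Selection appears to make the local optimizer a free choice. Harmful checkpoints are discarded, so a mismatched optimizer should do no damage, and a powerful one should save rounds. Indeed, Chen et al. prove convergence for gradient descent and run their main experiments with minibatch Adam. This raises the question studied here: *which local optimizers lead AssistDeep to the oracle, and how many rounds can the best of them save?*

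### 1.1 Our Contributions

We model a local optimizer as a rule that turns a party's losses and a starting model into a path, subject to regularity conditions. It may use curvature information and unlimited computation, and it may differ between parties.

We first determine when AssistDeep never stalls away from the oracle. For two full-batch parties, the initial directions must be mirror images of one strictly pseudomonotone function of the gradient (Theorem 1). With three or more batches, that function must be linear up to rescaling (Theorem 2). Both conditions are necessary and sufficient.

We then turn to speed in the two-party setting. We prove a $1/R$ barrier for every smooth consistent optimizer on every heterogeneous problem, with explicit constants (Theorem 3). On isotropic quadratics, the best worst-case constant is exactly $1/8$, and only the gradient direction attains it (Theorem 4).

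Finally, we work out the consequences for Adam, sign descent and Newton's method on explicit examples.

### 1.2 Related Work

**Assisted learning.** Xian et al. (2020) and Diao et al. (2022) study organizations holding different features. For organizations holding different samples, Chen et al. (2023) bound the smallest squared gradient norm by $O(R^{-1/2})$, using local gradient descent on smooth nonconvex losses. They give no lower bound and analyze no other optimizer. Ilin and Richtárik (2026) study a different protocol in which local proposals are verified and a correction is learned.

**Distributed learning.** Several optimizers are known to fail under averaging. Wang et al. (2021) show this for client-specific preconditioners, and Takezawa et al. (2025) for Muon. Reddi et al. (2018) and Karimireddy et al. (2019) give stochastic counterexamples for Adam and sign descent. Those algorithms never consult the global loss, so their failures do not settle whether selection repairs the bias. Li and Lyu (2025) give sharp bounds for sequential training without selection.

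**Geometric tools.** Strict pseudomonotonicity (Karamardian and Schaible, 1990) is a form of the weak axiom of revealed preference (Samuelson, 1938). Theorem 2 rests on the fundamental theorem of projective geometry. It parallels the characterization of inner product spaces by additivity of orthogonality (James, 1947). Our separation argument is familiar from direct search (Kolda et al., 2003), and the $1/R$ slowdown resembles alternating projections between tangent sets (Borwein et al., 2014).

## 2 Assisted Learning with General Local Optimizers

### 2.1 Problem Formulation

There are $n\ge2$ parties, and party 1 is the learner. The data are divided into $N$ batches with losses $h_1,\dots,h_N$ on $\mathbb R^d$. Each party holds at least one batch, so $N=2$ means two full-batch parties. The global loss is $f=\sum_k h_k$, its minimizer is the oracle $\theta^*$, and $H=\nabla^2f(\theta^*)$.

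To *tilt* a loss by $z$ is to add $\langle z,\theta\rangle$ to it. We fix a nonempty class $\mathcal F$ of strongly convex $C^2$ functions that is closed under tilting. A *problem* is a choice of $h_1,\dots,h_N\in\mathcal F$. Theorems 1 and 2 hold for every such class, including the isotropic class
$$\mathcal F_0=\{\tfrac12\|\theta\|^2+\langle z,\theta\rangle: z\in\mathbb R^d\}.$$

A *local optimizer* maps a party's own losses, a starting model $\theta$ and a seed to a continuous path $\gamma:[0,1]\to\mathbb R^d$ with $\gamma(0)=\theta$. The seed is drawn independently in each turn from a fixed distribution with finite support. It determines which batch *leads*, and each of the party's batches leads with positive probability. For a discrete optimizer, we join consecutive iterates by segments.

### 2.2 AssistDeep with General Local Optimizers

> **Algorithm 1: AssistDeep**
>
> **Input:** a model $\theta=\theta^0$ and a number of rounds $R$.
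>
> In round $r=1,\dots,R$, parties $1,\dots,n$ take turns as follows.
>
> ▶ Run the local optimizer from $\theta$ to obtain a path $\gamma$.
>
> ▶ Replace $\theta$ by the earliest minimizer of $f$ along $\gamma$.
>
> The model at the end of round $r$ is $\theta^r$.

We write $E_r=f(\theta^r)-f(\theta^*)$, which is nonincreasing. A model $\theta\ne\theta^*$ is a *trap* if no path from $\theta$, for any party or seed, contains a point of smaller global loss. A trap remains one if fewer checkpoints are transmitted. The optimizers are *consistent* if no problem has a trap.

### 2.3 Consistency Analysis

We make the following assumption throughout.

**Assumption 1.** The following hold for every problem and every $\theta$. Items 1 and 2 concern each seed whose leading batch $k$ has $\nabla h_k(\theta)\neq0$.

1. For starting models near $\theta$ and small tilts, $\gamma$ is jointly continuous in time, starting model and tilts. On some interval $[0,\tau]$ with $\tau>0$, so are $\dot\gamma$ and $\ddot\gamma$.
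2. The initial velocity $\dot\gamma(0)=v_k(h_k,\theta)$ depends only on $k$, $h_k$ and $\theta$, and $\langle v_k,\nabla h_k(\theta)\rangle<0$.
3. For an open dense set of tilts of a party's losses, none of its paths from $\theta$ returns to $\theta$ at a positive time.

Item 3 excludes direct search disguised as training, in which a path loops through its start to probe every direction. We call the optimizers *loop-free* if no path with a nonzero leading gradient returns to its start. Full-batch gradient flow is an example.

Let $u_k=-v_k/\|v_k\|$. Consistency clearly follows from the condition

$$\text{for every problem and every }\theta\ne\theta^*,\text{ some }k\text{ with }\nabla h_k(\theta)\neq 0\text{ has }\langle u_k,\nabla f(\theta)\rangle>0.\tag{1}$$

This condition also gives convergence under a shrinking budget, the counterpart of the small learning rate in Chen et al. (2023).

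**Proposition 1.** *Suppose (1) holds. In round $r$, admit only checkpoints within distance $\delta_r$ of the start of their path, where $\delta_r\to0$ and $\sum_r\delta_r=\infty$. Then $\theta^r\to\theta^*$ almost surely from every initialization.*

We now characterize consistency. All proofs are in the appendix.

**Theorem 1.** *Let $N=2$ and let the optimizers be loop-free. They are consistent if and only if, for each $\theta$, there is a map $\phi_\theta:\mathbb R^d\setminus\{0\}\to S^{d-1}$ such that*
$$u_1(h,\theta)=\phi_\theta(\nabla h(\theta)),\qquad u_2(h,\theta)=-\phi_\theta(-\nabla h(\theta)),\tag{2}$$
*and, for all distinct nonzero $a,b$,*
$$\langle\phi_\theta(b),a-b\rangle\ge0\ \Longrightarrow\ \langle\phi_\theta(a),a-b\rangle>0.\tag{3}$$
*In that case (1) holds.*

By (2), the initial direction cannot depend on a party's own curvature, and the two organizations cannot choose their optimizers independently.

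Nonlinear directions are still allowed. If $\Psi$ is smooth, even and strictly convex, then $\phi=\nabla\Psi/\|\nabla\Psi\|$ is odd and satisfies (3). This covers full-batch Adam with $\epsilon>0$, whose first step applies $x\mapsto x/(|x|+\epsilon)$ to each gradient coordinate. One more batch removes this freedom.

**Theorem 2.** *Let $N\ge3$ and $d\ge3$. The optimizers are consistent if and only if*
$$v_k(h,\theta)=-\lambda_k(h,\theta)\,M(\theta)\nabla h(\theta)\tag{4}$$
*for scalars $\lambda_k>0$ and matrices $M(\theta)$ with positive definite symmetric part that depend on neither $k$ nor $h$. In that case (1) holds. Otherwise, some problem has a nonempty open set of traps.*

### 2.4 Comparison with Federated Learning

Averaging is sensitive to step lengths. For instance, the gradients $1,1,-2$ sum to zero, but their normalized versions do not. Selection removes this sensitivity: the scalars in (4) are arbitrary, so clipping, normalization and unequal learning rates are harmless. Theorem 2 shows that selection repairs no other distortion of the initial direction.

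## 3 Optimal Local Training

### 3.1 Problem Formulation

We now ask how fast Algorithm 1 can be for two full-batch parties, with no restriction on the checkpoints.

**Assumption 2.** We have $N=2$ and $d\ge2$. The optimizers satisfy (2) and (3), with $\phi_\theta(a)$ continuously differentiable in $(\theta,a)$. The problem is heterogeneous, meaning $g:=\nabla h_1(\theta^*)\ne0$, and no path from $\theta^*$ returns to $\theta^*$.

Write $(x,y)_H=\langle Hx,y\rangle$ and $|y|^2=(y,y)_H$, and set
$$u=\phi_{\theta^*}(g),\qquad J=D\phi_{\theta^*}(g),\qquad \kappa=|u|^2.$$
Let $P$ be the $H$-orthogonal projection onto $W=\{y:(u,y)_H=0\}$. Define the operator $A=PJH$ on $W$.

Let $\nu_-$ and $\nu_+$ be the minimum and maximum of $(y,Ay)_H/|y|^2$ on $W\setminus\{0\}$. Let $\nu$ be the smallest real part of an eigenvalue of $A$. We replace any negative value among these three by $0$ and read $\kappa/0$ as $\infty$.

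Finally, fix a sufficiently small $\rho>0$, and let $\mathcal E_R$ be the supremum of $E_R$ over all runs with $E_0\le\rho$.

### 3.2 Convergence Analysis

**Theorem 3.** *Let Assumption 2 hold.*

*(a) From any initialization, a run either reaches $\theta^*$ exactly after finitely many rounds or satisfies*
$$\liminf_{R\to\infty}R\,E_R\ge\frac{\kappa}{4\nu_+^2}>0.$$

*(b) The worst initialization near the oracle satisfies*
$$\frac{\kappa}{4\nu^2}\le\liminf_{R\to\infty}R\,\mathcal E_R\le\limsup_{R\to\infty}R\,\mathcal E_R\le\frac{\kappa}{4\nu_-^2}.$$

These constants depend only on the initial directions, so extra local computation along the path does not improve them.

For $\phi=\nabla\Psi/\|\nabla\Psi\|$, the identity $Pu=0$ gives $A=P\nabla^2\Psi(g)H/\|\nabla\Psi(g)\|$. This operator is self-adjoint on $W$ for $(\cdot,\cdot)_H$, so $\nu=\nu_-$ and the bounds in (b) agree. For gradient descent we obtain
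$$\lim_{R\to\infty}R\,\mathcal E_R=\frac{\langle Hg,g\rangle}{4}\Big(\max_{s\perp g,\ \|s\|=1}\langle H^{-1}s,s\rangle\Big)^2.$$

By comparison, noise-free sequential training without selection reaches $\tilde O(R^{-2})$ with a tuned learning rate and an averaged output (Li and Lyu, 2025). Always keeping the best checkpoint is therefore asymptotically slower.

Theorem 1 leaves an infinite-dimensional family of directions from which to seek a better constant. The next result identifies the best one.

**Theorem 4.** *Let $N=2$, $d\ge2$ and $\mathcal F=\mathcal F_0$. Consider consistent loop-free optimizers with $\phi$ continuously differentiable. For a given problem, let $\Delta$ be the excess global loss of the learner's own minimizer.*

*If $\phi_\theta(a)=a/\|a\|$ for all $\theta$ and $a$, then $R\,\mathcal E_R\to\Delta/8$ on every problem with $\Delta>0$. For every other $\phi$, some problem with $\Delta>0$ has*
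$$\liminf_{R\to\infty}R\,\mathcal E_R>\Delta/8.$$

The reason is that the speed $\nu$ is limited by the divergence of the unit vector field $\phi$, and the radial field has the largest possible flux through a sphere.

## 4 Examples

**Gradient descent.** Take $h_{1,2}=\frac12\|\theta\pm g\|^2$ with $\|g\|=1$ and learning rate 1. Each path is the segment to the party's own minimizer. A turn that stops inside its segment stops at the foot of the perpendicular from the origin. If that point has $\|\theta\|^2=E$, its inner product with the other party's minimizer is $-E$. The next turn therefore gives
$$E\mapsto\frac{E(1-E)}{1+3E}.$$
Thus $1/E$ eventually grows by about 4 per turn and 8 per round, as Theorem 4 predicts.

**Full-batch Adam.** Keep these losses, take $g=(1,\dots,1)$, and use a small learning rate. Then $J$ is $\epsilon/(1+\epsilon)$ times its value for gradient descent, so Theorem 3 gives
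$$R\,\mathcal E_R\to(1+1/\epsilon)^2\,\Delta/8.$$
At the default $\epsilon=10^{-8}$, the constant is about $10^{16}$ times that of gradient descent.

**Scale-invariant optimizers.** Take
$$h_1=\tfrac32(x-1)^2+\tfrac12(y-1)^2,\qquad h_2=\tfrac12(x+1)^2+\tfrac32(y+1)^2.$$
Sign descent, Newton's method and Adam with $\epsilon=0$ are unaffected by the coefficients $\frac32$ and $\frac12$. From a start with $x=y$, they stay on that line for every choice of hyperparameters. There $f=4x^2+4$, whereas $\min f=3$.

**Minibatch Adam.** Let the learner hold $h_+,h_-$ and the provider hold $h_3$, where
$$h_\pm=\tfrac12\|\theta\|^2+\langle(1\pm100,\,1\mp100,\,1),\theta\rangle,\qquad h_3=\tfrac12\|\theta\|^2-\langle(2,2,2),\theta\rangle.$$
Then $f=\frac32\|\theta\|^2$. Let $w=(1,1,-1)$.

**Proposition 2.** *Suppose each turn consists of $T$ steps of bias-corrected Adam with any batch order, any $\beta_1,\beta_2\in[0,1)$, $\epsilon\in[0,0.1]$ and learning rate $\eta\le0.04/T$. If $\|\theta^0\|\le0.05$ and $\langle w,\theta^0\rangle>0$, then $E_R\ge\frac12\langle w,\theta^0\rangle^2$ for all $R$. This holds whether each party resets or keeps its own moment estimates between turns.*

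## 5 Conclusion

Checkpoint selection corrects the length of a local step, but it places strict requirements on its direction. We characterized the directions that work, proved a $1/R$ barrier for two parties, and showed that the gradient direction uniquely attains the optimal constant on isotropic quadratics.

A limitation is that the theorems concern strongly convex losses, exact selection along the path, and optimizers that restart in each turn. The rates are also asymptotic, so they do not contradict good performance of Adam over a few rounds on neural networks. An interesting next question is how much memory between turns is needed to break the barrier.

## References

- E. Artin. *Geometric Algebra*. Interscience, 1957.
- J. Borwein, G. Li, and L. Yao. Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.*, 2014.
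- C. Chen, J. Zhou, J. Ding, and Y. Zhou. Assisted learning for organizations with limited imbalanced data. *TMLR*, 2023. arXiv:2109.09307.
- E. Diao, J. Ding, and V. Tarokh. GAL: Gradient assisted learning for decentralized multi-organization collaborations. *NeurIPS*, 2022.
- I. Ilin and P. Richtárik. Local work, global progress: A convergence theory of AI agent collaboration. arXiv:2610.28286, 2026.
- R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 1947.
- S. Karamardian and S. Schaible. Seven kinds of monotone maps. *J. Optim. Theory Appl.*, 1990.
- S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- T. Kolda, R. Lewis, and V. Torczon. Optimization by direct search. *SIAM Review*, 2003.
- Y. Li and X. Lyu. Sharp bounds for sequential federated learning on heterogeneous data. *JMLR*, 2025.
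- S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- P. Samuelson. A note on the pure theory of consumer's behaviour. *Economica*, 1938.
- Y. Takezawa, A. Koloskova, X. Jiang, and S. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337, 2025.
- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.
- X. Xian, X. Wang, J. Ding, and R. Ghanadan. Assisted learning: A framework for multi-organization learning. *NeurIPS*, 2020.

## A Appendix

### A.1 Proof of Proposition 1

Fix $\varepsilon>0$ and let $K=\{\theta:\varepsilon\le f(\theta)-f(\theta^*)\le E_0\}$, a compact set. By (1) and Assumption 1, each point of $K$ has an open neighborhood, a seed and constants $\alpha,S,\tau'>0$ with the following property. For starts in that neighborhood, $(f\circ\gamma)'\le-\alpha$ and $\|\dot\gamma\|\le S$ on $[0,\tau']$. Hence, for large $r$, the checkpoint $\gamma(\delta_r/S)$ is admitted and lowers $f$ by at least $\alpha\delta_r/S$.

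Cover $K$ by finitely many such neighborhoods. For large $r$, the distance $n\delta_r$ is less than a Lebesgue radius of the cover. A round starting in $K$ then stays in one neighborhood, determined by its start. The corresponding seed is drawn with probability bounded below. So for some $c>0$ and all large $r$,
$$\mathbb E[E_{r-1}-E_r]\ge c\,\delta_r\Pr(\theta^{r-1}\in K).$$
The left side is summable and $\sum\delta_r=\infty$, so the run leaves $K$ almost surely. From then on $E_r<\varepsilon$. ∎

### A.2 Two Lemmas on Selection

The first lemma shows that near the oracle, only the beginning of a path matters.

**Lemma 1.** *Fix a problem and a seed with nonzero leading gradient at $\theta^*$. Suppose its path from $\theta^*$ has initial velocity $v$ and does not return. For a start $\theta$ near $\theta^*$ and small tilts $z$, let $q(t)$ be the tilted global loss along the path. Then $q$ has a unique minimizer $t_*$ on $[0,1]$. If $q'(0)\ge0$, then $t_*=0$. Otherwise $q'(t_*)=0$ and, as $(\theta,z)\to(\theta^*,0)$,*
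$$t_*=(1+o(1))\,\frac{|q'(0)|}{\langle Hv,v\rangle}.$$

*Proof.* Write $f^z$ for the tilted global loss. For small $t$,
$$q''=\langle\nabla^2f(\gamma)\dot\gamma,\dot\gamma\rangle+\langle\nabla f^z(\gamma),\ddot\gamma\rangle$$
is continuous in $(t,\theta,z)$. It equals $\langle Hv,v\rangle>0$ at $(0,\theta^*,0)$. After shrinking $\tau$ and the neighborhood, $q''\ge m>0$ on $[0,\tau]$.

At $(\theta,z)=(\theta^*,0)$ we have $q>q(0)$ on $[\tau,1]$, because the path avoids the unique minimizer. By compactness this persists nearby. So the minimizer of $q$ is unique and lies in $[0,\tau)$, and it is $0$ exactly when $q'(0)\ge0$. Otherwise $|q'(0)|=\int_0^{t_*}q''$. This gives $t_*\le|q'(0)|/m\to0$, and continuity of $q''$ gives the formula. ∎

**Lemma 2.** *Suppose no problem has a nonempty open set of traps. Consider a problem with oracle $\theta$ for which $I=\{k:\nabla h_k(\theta)\ne0\}$ is nonempty. Then $0\in\operatorname{conv}\{u_k(h_k,\theta):k\in I\}$.*

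*Proof.* Otherwise some $w$ has $\langle u_k,w\rangle>0$ for all $k\in I$. Tilt each batch outside $I$ by $\varepsilon w$, and subtract the total from one batch in $I$. For small $\varepsilon>0$, the oracle is unchanged, every batch gradient is nonzero, and $\langle u_k,w\rangle>0$ for all $k$. For $k\notin I$, the last inequality is Assumption 1.2.

Since there are at least two parties, the space of tilts summing to zero projects onto the space of each party's tilts. By Assumption 1.3, a further arbitrarily small tilt summing to zero ensures that no path from $\theta$ returns. The preceding properties persist, so Lemma 1 applies to every seed.

Let $\theta_\alpha=\theta-\alpha H^{-1}w$. Then $\nabla f(\theta_\alpha)=-\alpha w+o(\alpha)$. For small $\alpha>0$, it follows that $\langle v_k,\nabla f\rangle>0$ for all $k$ on a neighborhood of $\theta_\alpha$. By Lemma 1, a small such neighborhood consists of traps, a contradiction. ∎

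We record a consequence under the hypothesis of Lemma 2. Fix $\theta$ and two batches $j\ne k$. Give them any losses with gradients $a\ne0$ and $-a$ at $\theta$, and give all other batches zero gradient there. Lemma 2 forces $u_j=-u_k$. Varying one of the two losses while fixing the other shows that $u_j(h,\theta)=\phi_j(\nabla h(\theta))$ for maps $\phi_j$ satisfying
$$\phi_k(-a)=-\phi_j(a)\quad(j\ne k),\qquad\langle\phi_j(a),a\rangle>0.\tag{5}$$
These maps are continuous, by continuity in the tilts.

### A.3 Proof of Theorem 1

*Sufficiency.* Let $a=\nabla h_1(\theta)$ and $b=-\nabla h_2(\theta)$, so that $\nabla f(\theta)=a-b\ne0$. If one of $a,b$ vanishes, Assumption 1.2 gives (1). Otherwise (2) and (3) say exactly that $u_1$ or $u_2$ has positive inner product with $a-b$.

*Necessity.* Equation (5) gives (2) with $\phi=\phi_1$. Fix $a_0\ne0$ and a problem with gradients $a_0,-a_0$ at $\theta$. For distinct $a,b$ near $a_0$, tilt the gradients to $a,-b$. Then $\theta$ is neither the oracle nor a trap. By Lemma 1, some path has $q'(0)<0$, which is (3). Thus (3) holds in a neighborhood of every nonzero point.

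Now take arbitrary distinct nonzero $a,b$. If $0\in[b,a]$, then $a-b$ is a positive multiple of $a$, and (5) gives the conclusion of (3). Otherwise, by compactness, divide $[b,a]$ into pieces that each lie in one of these neighborhoods. Applying (3) to the successive pieces proves it for $a,b$. ∎

### A.4 Proof of Theorem 2

Suppose (4) holds, and let $s=\nabla f(\theta)\ne0$. Then $\sum_k\langle M\nabla h_k,s\rangle=\langle Ms,s\rangle>0$, which gives (1).

It remains to derive (4) when no problem has a nonempty open set of traps. Fix $\theta$.

**Step 1: homogeneity.** Since $N\ge3$, (5) forces all $\phi_k$ to equal one odd map $\phi$. Applying Lemma 2 to three batches gives
$$0\in\operatorname{conv}\{\phi(a),\phi(b),-\phi(a+b)\}\qquad(a,b,a+b\ne0).\tag{6}$$
Taking $b=ma$ and inducting on $m$ shows that $\phi(ma)=\phi(a)$ for positive integers $m$. The same follows for positive rationals and, by continuity, for positive reals. So $\phi$ induces a map on lines through the origin.

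**Step 2: planes map into planes.** If $\phi(a)$ and $\phi(b)$ are linearly independent, the coefficient of the third vector in (6) cannot vanish. Applying this to multiples of $a$ and $b$ gives
$$\phi(a),\phi(b)\text{ independent}\ \Longrightarrow\ \phi\big(\operatorname{span}(a,b)\setminus\{0\}\big)\subset\operatorname{span}(\phi(a),\phi(b)).\tag{7}$$
A punctured plane is connected, and $\phi$ is odd and continuous. So $\phi$ takes two independent values on it, and (7) applies.

**Step 3: injectivity on lines.** Suppose $a,b$ are independent and $\phi(a)=\pm\phi(b)$. Changing the sign of $b$, assume $\phi(a)=\phi(b)=p$. Let $\Pi=\operatorname{span}(a,b)$, and let $\Pi'$ be the plane containing its image.

As $d\ge3$, we can choose a nonzero $c\perp\Pi'$. Since $\langle\phi(c),c\rangle>0$, we have $\phi(c)\notin\Pi'$, and hence $c\notin\Pi$. The plane $Q=\operatorname{span}(p,\phi(c))$ meets $\Pi'$ only in $\mathbb Rp$. The set of nonzero $e\in\Pi$ with $\phi(e)\ne\pm p$ is nonempty and open. It therefore contains a basis $e_1,e_2$ of $\Pi$, and $\phi(e_1),\phi(e_2)\notin Q$.

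Let $Z=\{x\in c+\Pi:\phi(x)=\phi(c)\}$, which is closed and nonempty. We show that it is open in $c+\Pi$. Take $x\in Z$. Apply (7) to the pair $x,a$, and then to the pair $x+\alpha a,b$ for small $\alpha$. This shows that $\phi$ maps a neighborhood $O$ of $x$ in $c+\Pi$ into $Q$. Shrink $O$ to a parallelogram with sides parallel to $e_1,e_2$ on which $\langle\phi,\phi(c)\rangle>0$.

Suppose two points of $O$ differing by a multiple of $e_j$ had different images. Those images would be independent, and (7) would give $\phi(e_j)\in Q$, which is false. So $\phi$ is constant on $O$.

Therefore $Z=c+\Pi$. But then $\phi(c)=\phi(a+c/t)\to p$ as $t\to\infty$, a contradiction.

**Step 4: linearity.** Since $\langle\phi(a),a\rangle>0$, the restriction of $\phi$ to the sphere is homotopic to the identity, and so it is surjective.

We now use the fundamental theorem of real projective geometry (Artin, 1957, Theorem 2.26). For $d\ge3$, a bijection of the lines through the origin of $\mathbb R^d$ that sends coplanar triples to coplanar triples is induced by an invertible matrix.

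Thus $\phi(a)=\pm Ma/\|Ma\|$. The sign is constant by continuity, and we absorb it into $M$. Finally, (5) gives $\langle Ma,a\rangle>0$. ∎

### A.5 Proof of Theorem 3

Write $x_+=\max(x,0)$, and define
$$y_r=P(\theta^r-\theta^*),\qquad F(y)=\kappa^{-1}\big((y,Ay)_H\big)_+\,Ay.$$

**Lemma 3.** *Near the oracle, $y_{r+1}-y_r=O(E_r)$. For $r\ge2$,*
$$E_r=(\tfrac12+o(1))|y_r|^2,\qquad y_{r+1}=y_r-F(y_r)+o(|y_r|^3),\tag{8}$$
*uniformly over runs as $E_{r-2}\to0$.*

*Proof.* Let $p_i(\theta)=-u_i(h_i,\theta)$ be the unit direction in which party $i$ starts. Put $s=\nabla f(\theta)$ and $\sigma_i=-\langle s,p_i\rangle$. Near $\theta^*$, the quantities $\|s\|$, $\|\theta-\theta^*\|$ and $(f(\theta)-f(\theta^*))^{1/2}$ are comparable. The fields $p_i$ are Lipschitz there, with $-p_1(\theta^*)=p_2(\theta^*)=u$. By (2),
$$p_1+p_2=\phi_\theta(\nabla h_1-s)-\phi_\theta(\nabla h_1)=-Js+o(\|s\|),\qquad \sigma_1+\sigma_2=\langle s,Js\rangle+o(\|s\|^2).\tag{9}$$

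Number the turns $j=0,1,\dots$. Let turn $j$ start at $\theta_j$, so that $\theta^r=\theta_{2r}$, and put $s_j=\nabla f(\theta_j)$. Let $t_j$ be the selected time multiplied by the initial speed. If party $i$ is active, Lemma 1 gives
$$\theta_{j+1}=\theta_j+t_jp_i(\theta_j)+O(t_j^2),\qquad\kappa t_j=(1+o(1))\,\sigma_i(\theta_j)_+.\tag{10}$$
Both $t_j$ and $Pp_i(\theta_j)$ are $O(\|s_j\|)$, which proves the first claim.

For (8), we restart the run at round $r-2$, so we may take $r=2$.

If $t_j>0$, the tangent at the selected point is orthogonal to $s_{j+1}$. After division by the initial speed, this tangent is $p_i(\theta_{j+1})+O(t_j)$. Hence
$$\sigma_i(\theta_{j+1})=O(t_j\|s_{j+1}\|).\tag{11}$$

Let $j\ge2$ and $\ell_j=t_{j-1}+t_{j-2}$. We claim that
$$\kappa t_j=\langle s_j,Js_j\rangle_++o(\|s_j\|^2)+O(\ell_j\|s_j\|).\tag{12}$$
This is trivial if $\theta_j=\theta^*$. Otherwise, by (1), at least one of the previous two turns moved. By (11), the party that moved last has $\sigma(\theta_j)=O(\ell_j\|s_j\|)$. There are two cases.

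- If that party is inactive in turn $j$, then (9) determines the active party's $\sigma$, and (10) gives (12).
- If it is active, then $t_j=O(\ell_j\|s_j\|)$. The other party has just stayed at $\theta_j$, so its $\sigma$ is nonpositive. By (9), $\langle s_j,Js_j\rangle_+$ is within the error terms of (12).

Since $\ell_j=o(1)$, (12) gives $t_j=o(\|s_j\|)$ for $j\ge2$. Thus $s_{j+1}=s_j+o(\|s_j\|)$ for $j\ge2$, and so $\ell_j=o(\|s_j\|)$ for $j\ge4$. The last term of (12) is then absorbed into the preceding one.

Write $y=y_2$. The last party to move has $\sigma(\theta_4)=o(\|s_4\|)$, so $\langle s_4,u\rangle=o(\|s_4\|)$. It follows that
$$\theta_4-\theta^*=y+o(|y|),\qquad s_4=Hy+o(|y|).$$
This proves the first part of (8). Since $\langle Hy,JHy\rangle=(y,Ay)_H$, both $t_4$ and $t_5$ equal $\kappa^{-1}((y,Ay)_H)_++o(|y|^2)$. By (10),
$$\theta_6-\theta_4=t_4(p_1+p_2)(\theta_4)+(t_5-t_4)p_2(\theta_4)+O(|y|^4).$$
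Apply $P$. By (9), $P(p_1+p_2)(\theta_4)=-Ay+o(|y|)$, while $Pp_2(\theta_4)=O(|y|)$. This gives the second part of (8). ∎

For $y_r\ne0$, expanding (8) gives
$$\frac1{|y_{r+1}|^2}-\frac1{|y_r|^2}=\frac2\kappa\left(\frac{((y_r,Ay_r)_H)_+}{|y_r|^2}\right)^2+o(1).\tag{13}$$

**Part (a).** The claim is immediate unless $E_r\to0$. If $E_r\to0$ and the run never reaches $\theta^*$, summing (13) gives $|y_R|^{-2}\le(2\nu_+^2/\kappa+o(1))R$. Now apply (8).

**Upper bound in (b).** We may assume $\nu_->0$ and $E_R>0$. For small $\rho$, the right side of (13) is at least $\nu_-^2/\kappa$ for all $r\ge2$. So $E_r=O(1/r)$ uniformly over runs, and the errors in (8) and (13) tend to zero uniformly. Summing again gives $|y_R|^{-2}\ge(2\nu_-^2/\kappa-o(1))R$, as required.

**Lower bound in (b).** Let $\Lambda=\liminf_R R\,\mathcal E_R$, and assume it is finite. Consider any solution of $Y'=-F(Y)$ in $W$. It exists for all positive times because $|Y|$ is nonincreasing.

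Start a run at $\theta^*+Y(0)/\sqrt R$, and put $Y_r=\sqrt R\,y_r$. These vectors are bounded because $E_r\le E_0=O(1/R)$. By Lemma 3, $Y_2\to Y(0)$ as $R\to\infty$, and uniformly for $r\ge2$,
$$Y_{r+1}=Y_r-R^{-1}F(Y_r)+o(R^{-1}).$$
This is Euler's method for a locally Lipschitz field, with errors totaling $o(1)$ over $R$ steps. Grönwall's inequality gives $Y_R\to Y(1)$, and hence $\frac12|Y(1)|^2\le\Lambda$.

Since $F$ is homogeneous of degree three, $\xi\mapsto\sqrt X\,Y(X\xi)$ is also a solution for every $X>0$. Therefore
$$G(X):=\tfrac12|Y(X)|^2\le\Lambda/X\qquad(X>0).\tag{14}$$

Define $\omega$ by $\omega(0)=0$ and $\omega'=\kappa^{-1}((Y,AY)_H)_+$. Then $Y=e^{-\omega A}Y(0)$ and $G'=-\kappa(\omega')^2$. For $X\ge1$, integration by parts and (14) give
$$\kappa\int_1^X\xi\,\omega'(\xi)^2\,d\xi\le G(1)+\int_1^XG\le\Lambda(1+\log X).$$
By Cauchy–Schwarz, $\omega(X)\le\omega(1)+\sqrt{\Lambda/\kappa}\,(1+\log X)$.

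Choose $Y(0)\ne0$ in a real invariant line or plane belonging to an eigenvalue of smallest real part. Then $G\ge c\,e^{-2\nu\omega}$ for some $c>0$. Hence, for some $c'>0$,
$$\Lambda/X\ge G(X)\ge c'X^{-2\nu\sqrt{\Lambda/\kappa}}\qquad(X\ge1).$$
Letting $X\to\infty$ forces $2\nu\sqrt{\Lambda/\kappa}\ge1$, which is the claim. ∎

### A.6 Proof of Theorem 4

In $\mathcal F_0$, the oracle $\theta^*$ and the gradient $g$ can be prescribed freely. The learner's minimizer is $\theta^*-g$, so $\Delta=\|g\|^2$. Also $H=2I$, $\kappa=2$ and $W=u^\perp$. Since $\phi$ has unit length, the range of $J$ lies in $u^\perp$. Hence
$$A=2J|_W,\qquad\operatorname{tr}A=2\operatorname{div}\phi_{\theta^*}(g).$$

For $\phi(a)=a/\|a\|$, we get $A=(2/\|g\|)I$, and Theorem 3(b) gives $R\,\mathcal E_R\to\|g\|^2/8$.

Otherwise, choose $\theta^*$ and $\zeta>0$ such that $\phi=\phi_{\theta^*}$ differs from $a/\|a\|$ somewhere on the sphere $\|a\|=\zeta$. Apply the divergence theorem to $\phi(a)-a/\|a\|$ on the shell $\varepsilon\le\|a\|\le\zeta$:
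$$\int_{\varepsilon\le\|a\|\le\zeta}\Big(\operatorname{div}\phi(a)-\frac{d-1}{\|a\|}\Big)da=\int_{\|a\|=\zeta}\big(\langle\phi(a),a/\zeta\rangle-1\big)\,dS+O(\varepsilon^{d-1}).$$
The surface integral is strictly negative. Taking $\varepsilon$ small, we find $g\ne0$ with $\operatorname{div}\phi(g)<(d-1)/\|g\|$.

For the corresponding problem, the $d-1$ eigenvalues of $A$ have average real part less than $2/\|g\|$. So $\nu<2/\|g\|$, and Theorem 3(b) gives
$$\liminf_{R\to\infty}R\,\mathcal E_R\ge\frac1{2\nu^2}>\frac{\|g\|^2}8=\frac\Delta8.\qquad∎$$

### A.7 Proof of Proposition 2

An Adam step is $-\eta p$ with $p_j=\hat m_j/(\sqrt{\hat v_j}+\epsilon)$. Here $\hat m$ is a weighted average of the party's past gradients, and $\hat v$ is a weighted average of their squares. Suppose all these gradients were evaluated in the cube $\|\theta\|_\infty\le0.1$.

For the provider, every gradient coordinate lies in $[-2.1,-1.9]$. So $p_j\in[-1.11,-0.86]$, and $\langle w,p\rangle\le-1.72+1.11<0$.

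For the learner, the third gradient coordinate lies in $[0.9,1.1]$, so $p_3\in[0.75,1.23]$. Let $\xi\in[-1,1]$ be the average of the batch signs under the weights defining $\hat m$. Both $\hat m_1-100\xi$ and $\hat m_2+100\xi$ lie in $[0.9,1.1]$, and the two denominators lie in $[98.9,101.2]$. Thus $|p_1-\xi|$ and $|p_2+\xi|$ are at most $2.3/98.9<0.03$. It follows that $\langle w,p\rangle\le0.06-0.75<0$.

In both cases $\|p\|_\infty\le1.25$. Selection never increases $f$, so every turn starts with $\|\theta\|\le0.05$. By induction, all local iterates stay in the cube, since $0.05+1.25\,\eta T\le0.1$.

Every step therefore increases $\langle w,\theta\rangle$, and no selected checkpoint decreases it. Consequently,
$$E_R=\tfrac32\|\theta^R\|^2\ge\tfrac12\langle w,\theta^R\rangle^2\ge\tfrac12\langle w,\theta^0\rangle^2.\qquad∎$$
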